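# Finding the $l$ MPEs with a fixed schedule of comparisons and multiplications

Claude

*Autonomous unpublished manuscript*

## Abstract

The most probable explanation (MPE) of a belief network can be computed by a *fixed schedule*: a circuit of comparisons and multiplications chosen before any probability is seen. The known fixed schedules for the $l$ MPEs cost at least $l$ times as much. We show that a smaller power of $l$ suffices when the variables have many states. For $n$ nodes with $k$ states each and a factoring of fixed maximum dimensionality $w$, our schedule has size $n(l^{\gamma}k^{w}+lk^{w-1})$, up to a factor polylogarithmic in $l$. The exponent $\gamma$ is the reciprocal of a fractional covering number. It is at most $1-1/w$ in general, and at most $1/w$ for singly connected networks with largest family size $w$.

For every structure with a chordal moral graph and for $l\le k$, this exponent is optimal among *sound* schedules, those that output explanations however their comparisons turn out. For the same structures we determine exactly how many explanations a sound schedule can deliver at constant overhead, as $k$ grows, if each comparison keeps only the larger value.

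## 1 Introduction

An explanation of the evidence in a belief network is an instantiation of the unobserved variables, and the $l$ MPEs are the $l$ explanations of largest probability. Li and D'Ambrosio [1] find the first MPE in two stages. A symbolic stage chooses a factoring from the structure alone. A numerical stage then carries out the prescribed multiplications and comparisons. Their algorithm for the next MPE gives up this separation, since the products it forms depend on earlier comparisons. What does it cost to keep the separation for all $l$ explanations?

Existing methods fall into two groups. Methods of the first group let the numbers steer the computation [1, 2, 3, 4, 5]. They are the fastest on a random access machine. Methods of the second group replace every intermediate number by a list of $l$ numbers [6, 7, 8]. They can be laid out in advance, as in the parallel list Viterbi decoder, but they pay a factor of $l$ on every product. Ordinary max-product message passing avoids this factor, but it yields only the first two explanations [9], or three on a junction tree (see [3]).

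In this paper we improve on the second group and prove matching lower bounds. Write $k$ for the number of states and $w$ for the maximum dimensionality, so that the first MPE costs about $k^w$. For a fixed structure and $l\le k$, and ignoring logarithms of $l$, the optimal sizes of sound schedules are as follows.

| Structure | List passing | Optimal size |
|---|---|---|
| chain of at least four unobserved nodes | $l\,k^2$ | $l^{1/2}k^2$ |
| singly connected, worst case | $l\,k^w$ | $l^{1/w}k^w$ |
| multiply connected, worst case | $l\,k^w$ | $l^{1-1/w}k^w$ |
| any structure with a chordal moral graph | $l\,k^w$ | $l^{\gamma}k^w$ |

The saving comes from computing different explanations by different factorings. When $\gamma>0$, no single factoring achieves it.

Section 2 defines schedules and the exponent $\gamma$. Section 3 gives the algorithm, and Section 4 the lower bound. Section 5 treats schedules that keep only the larger value of each comparison. Sections 6 and 7 discuss related work and open questions.

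## 2 Fixed schedules and the exponent of a belief network

The network has $n$ nodes, and each unobserved variable has $k\ge2$ states. The evidence is substituted into the $n$ tables. The value $p(x)$ of an explanation $x$ is a monomial with one entry from each table. We assume that there are at least $l$ explanations. The *moral graph* has the unobserved variables as vertices and joins two of them when they share a table.

### 2.1 Schedules

A *schedule* is an acyclic circuit whose inputs are table entries and the constant 1. A *multiplier* outputs the product of two wires. A *comparator* outputs the larger and the smaller of two wires. Wires may be reused. The *size* is the number of inputs and gates.

A schedule *finds the $l$ MPEs* if, for all tables, its outputs are the $l$ largest values of $p$ in order. The explanations are recovered by following the comparators backwards. By continuity, it suffices to check correctness when the values $p(x)$ are positive and distinct, and we assume this throughout. An infinitesimal perturbation of the tables settles ties.

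Give each wire a set of monomials. An input has itself, a multiplier has all pairwise products from its two inputs, and each output of a comparator has the union of the sets of its inputs. A schedule is *sound* if every monomial at every output is the monomial of an explanation. Thus a wrong comparison may select a poor explanation, but it cannot produce an inconsistent one. Factorings, message passing and list passing all give sound schedules.

We use the standard fact that the best $h$ of $N$ values can be selected in order with $O(N\log^2 2h)$ comparators: sort blocks of size $h$, and merge them in pairs, keeping $h$ values each time [10].

### 2.2 The exponent

A *cluster tree* is a tree of sets of variables in which the clusters containing any given variable are connected, and no cluster is contained in a neighbor. Each table is assigned to a cluster containing its variables, and $\psi_Q$ is the product of the tables assigned to $Q$. The intersection of two neighboring clusters is a *separator*. Let $w$ be the largest cluster size, and call the clusters of that size *full*. There are at most $n$ clusters, and every separator has at most $w-1$ variables.

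A factoring whose tables and products have at most $w$ variables gives a cluster tree with clusters of at most that size: take their variable sets and contract nested neighbors. If the moral graph is chordal, we always use a tree of its maximal cliques, which minimizes $w$.

Let $S_j$ range over the separators at a full cluster $Q$. Define

$$\gamma(Q)=\max_{\mu\ge0,\ \sum_j\mu_j\le1}\ \ \min_{v\in Q}\ \sum_{j:\,v\in S_j}\mu_j,\qquad \gamma=\max_{Q\text{ full}}\gamma(Q).$$

Thus $1/\gamma(Q)$ is the least weight of a fractional cover of $Q$ by its separators, and $\gamma(Q)=0$ if they do not cover $Q$.

If the separators have at most $s$ variables, averaging over $v$ gives $\gamma\le s/w$. Hence $\gamma\le1-1/w$ always. Equality holds for a complete network on $w$ nodes with one further child for each set of $w-1$ of them. A singly connected network has a chordal moral graph with $s\le1$, so $\gamma\le1/w$. Equality holds when every member of some full cluster has a neighbor outside it.

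## 3 Finding the $l$ MPEs with a fixed schedule

### 3.1 Source of the saving

Deleting an edge of the cluster tree leaves two *branches*. The *inner variables* of a branch are those that occur only in its clusters. We also count the whole tree as a branch with an empty separator.

The *part* of $x$ in a branch $B$ is its restriction to the inner variables. The value of the part is the product of the tables of $B$ at $x$. Its *rank* $r_B(x)$ is its position, in decreasing order of value, among all parts with the same instantiation of the separator.

**Lemma 1** *If $B_1,\dots,B_m$ are branches contained in a branch $B$, and no two share a cluster, then $\prod_j r_{B_j}(x)\le r_B(x)$.*

Proof: The inner variables of $B_j$ occur in no cluster outside $B_j$. We may therefore replace the parts of $x$ in the $B_j$ independently by parts that are at least as good. This gives $\prod_j r_{B_j}(x)$ distinct parts in $B$, each at least as good as that of $x$. □

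**Lemma 2** *Attach a positive integer $i_j$ to each separator $S_j$ of a full cluster $Q$. If $\prod_j i_j\le l$, then some $v\in Q$ satisfies $\prod_{j:\,v\in S_j}i_j\le l^\gamma$.*

Proof: This is trivial for $l=1$. Otherwise take $\mu_j=\log_l i_j$ in the definition of $\gamma(Q)$. □

Consider the six-node example of [1]. Its clusters form the path

$$\{a,b,d\}-\{a,c,d\}-\{c,d,e\}-\{d,f\}.$$

The second cluster has separators $\{a,d\}$ and $\{c,d\}$, and $\gamma=1/2$. If one of the $l$ MPEs has rank $i$ to the left of that cluster and rank $j$ to the right, then $ij\le l$. If $i\le\sqrt l$, we can multiply in the $i$th best left part and eliminate $a$ first. Otherwise $j\le\sqrt l$, and we can multiply in the $j$th best right part and eliminate $c$ first.

We do not know which case will occur, so we prepare for both. This takes $2\sqrt l$ products on the three variables of the cluster. All later work there involves only two variables. The general algorithm must also make these choices fit together across clusters, and must produce each of the $l$ MPEs exactly once.

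### 3.2 The algorithm

First we bound the degree of the tree. When several neighbors of a cluster have the same separator, attach them through a binary tree of copies of that separator. These auxiliary clusters are contained in their neighbors and are not full. The new tree has $O(n)$ clusters, degree at most $\max(3,2^w)$, and the same $\gamma$.

Put $t=\lfloor l^\gamma\rfloor$. For a tuple $\mathbf i$ of list positions, write $|\mathbf i|$ for their product. A branch has one list for each instantiation of its separator. These lists have a common length that depends only on the structure, $k$ and $l$. Tuples that refer to nonexistent positions are omitted.

1. For every branch, compute the sorted lists of its $t$ best parts by ordinary list passing in both directions. By Lemma 1, only tuples with $|\mathbf i|\le t$ need be combined.

2. Root the tree and process the clusters upwards. Let $Q$ have parent separator $S_0$, which is empty at the root. Its children have separators $S_1,\dots,S_m$ and have supplied sorted lists $L_1,\dots,L_m$. Let $L_0$ be the lists from step 1 for the branch on the parent's side.

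   Consider the tuples $\mathbf i=(i_1,\dots,i_m)$ with $|\mathbf i|\le l$. Call $\mathbf i$ *light* if $Q$ is not full, or if some $v\in Q\setminus S_0$ satisfies $\prod_{j:\,v\in S_j}i_j\le t$. Otherwise call it *heavy*. For an instantiation $z$ of $Q$:

   - A light tuple gives the candidate part $\psi_Q(z)\prod_{j\ge1}L_j(z)[i_j]$.
   - A heavy tuple is extended by each $i_0$ with $i_0|\mathbf i|\le l$. Each extension gives the candidate explanation $\psi_Q(z)\prod_{j\ge0}L_j(z)[i_j]$.

   If $Q$ is not full, form all candidates. If it is full, form only those specified below. For each instantiation of $S_0$, send the best $l$ candidate parts to the parent in order. Put the candidate explanations in a common pool.

3. Add the root's list to the pool and output the best $l$ members of the pool in order.

**Candidates at a full cluster.** Assign to each light tuple and each extended heavy tuple one *pivot* $v\in Q$ with $\prod_{j:\,v\in S_j}i_j\le t$. For a light tuple, choose $v\notin S_0$. For an extended heavy tuple, Lemma 2 supplies a pivot. That pivot must lie in $S_0$, since otherwise the tuple would be light. Consequently

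$$i_0\le t\quad\text{for every extended heavy tuple,}\tag{1}$$

so the lists of step 1 are long enough. Lemma 2 also shows that no tuple at the root is heavy.

For each $v$, and each choice of positions $(i_j)_{j:\,v\in S_j}$ with product at most $t$, compute the table

$$\psi_Q(z)\prod_{j:\,v\in S_j}L_j(z)[i_j].\tag{2}$$

For each instantiation of $Q\setminus\{v\}$, select its best $\min(k,l)$ entries in order. These lists are shared by all tuples with this pivot and these positions.

For a light or extended tuple $\mathbf i$, take at most the first $\lfloor l/|\mathbf i|\rfloor$ entries of each such list. Multiply them by the remaining factors, which do not depend on $v$. These are the candidates formed.

### 3.3 Analysis of the algorithm

The notation $\tilde O$ hides a factor $c(\log_2 2l)^c$, where $c$ depends only on $w$.

**Theorem 1** *For every belief network and cluster tree, the algorithm is a sound schedule that finds the $l$ MPEs. Its size is $\tilde O\big(n(l^\gamma k^w+lk^{w-1})\big)$.*

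Proof: Every comparison is between products of the same tables with the same instantiation of the variables still needed elsewhere, and every multiplication joins consistent factors. So the schedule is sound. Distinct pairs $(z,\mathbf i)$ give distinct candidates, so by induction each list holds distinct parts. The position of a part in a list is therefore at most its rank.

Let $x$ be one of the $l$ MPEs. We show that it enters the pool exactly once. Since the pool contains only explanations, this proves correctness.

Say that $x$ *reaches* $Q$ if its parts occur in the lists of all children of $Q$. In particular, it reaches every leaf. When it reaches $Q$, its positions form a tuple with product at most $l$, by Lemma 1. If this tuple is heavy, extend it by the rank $i_0$ of $x$ on the parent's side. Lemma 1 shows that this extension is allowed. By (1), $L_0(x)[i_0]$ is then the part of $x$ on that side. Write $\mathbf i$ for the light or extended tuple.

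The candidate corresponding to $x$ is formed. Only a full cluster needs an argument. Let $v$ be the pivot, and suppose that $x_v$ is in position $h$ when the relevant entries of (2) are sorted. Choose any of the first $h$ states of $v$, and any tuple that is coordinatewise at most $\mathbf i$. Take the corresponding parts from the lists, and leave the other variables as in $x$. In the light case this leaves the parent's side unchanged, because $v\notin S_0$. We obtain $h|\mathbf i|$ distinct explanations, each at least as probable as $x$. Hence $h\le l/|\mathbf i|$, as required.

If the tuple is light, the part of $x$ has rank at most $l$ and is sent to the parent. If it is heavy, $x$ enters the pool once from $Q$ and reaches no ancestor of $Q$. So $x$ enters the pool at least once. It could enter twice only by being heavy at two clusters $Q$ and $Q'$, neither of which is an ancestor of the other.

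Suppose this happens. The full cluster $Q'$ has a variable outside its parent separator, so its heavy tuple has product greater than $t$. The child branches of $Q'$ lie on the parent's side of $Q$. By Lemma 1, the rank of $x$ on that side exceeds $t$, contradicting (1).

For the size, note that over tuples of length $m$,

$$\sum_{|\mathbf i|\le N}\frac{N}{|\mathbf i|}\le N(1+\ln N)^m .$$

The same expression bounds the number of these tuples. Step 1 and the tables (2), with their selections, therefore cost $\tilde O(tk^w)$ per cluster. Each cluster forms $\tilde O(lk^{w-1})$ candidates, at a bounded number of multiplications each. Selecting among them adds a factor $O(\log^2 2l)$. Forming the $\psi_Q$ costs $O(nk^w)$ in all. □

The proof does not use normalization of the tables. It therefore also applies to the $l$ MPEs of a subset of the variables, using the tables that remain after the other variables have been summed out.

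## 4 A matching lower bound

In this section the moral graph is chordal and the schedule is sound. We discard wires that lead to no output.

**Lemma 3** *For each wire $g$ there is a set $A(g)$ of tables such that every monomial of $g$ consists of consistent entries, one from each table of $A(g)$. If a variable occurs both in $A(g)$ and in another table, then all monomials of $g$ give it the same state.*

Proof: Follow a path from $g$ to an output. At each multiplier on the path choose a monomial of the other input, and let $h$ be the product of these choices. For every monomial $f$ of $g$, the product $hf$ is the monomial of an explanation. Thus $A(g)$ consists of the tables missing from $h$, and $h$ fixes the states of the shared variables. □

Fix a full cluster $Q$ of the clique tree, with neighbors $Q_j$ and separators $S_j$. Choose $u_j\in Q_j\setminus Q$. These variables are distinct, because the clusters containing any one of them are connected. Each $u_j$ is adjacent to all of $S_j$.

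Call $g$ *complete for $v\in Q$* if $A(g)$ contains every table that mentions $v$. Call it *complete* if this holds for some $v\in Q$. A complete wire is *critical* if it is an input, or the output of a multiplier with no complete input.

For given tables, each wire carries one of its monomials. The *trace* of an output is obtained by going backwards through both inputs of each multiplier and through the selected input of each comparator.

**Lemma 4** *Every trace contains a critical wire. All monomials of a critical wire instantiate the whole of $Q$, and do so in the same way. If $g$ is complete for $v$, then $A(g)$ mentions each $u_j$ with $v\in S_j$. If $\gamma(Q)>0$, no input is critical.*

Proof: Outputs are complete and comparators preserve $A(g)$. Descending a trace through complete wires therefore ends at a critical wire.

If $g$ is complete for $v$, then $A(g)$ mentions $v$ and all its neighbors. These include the rest of $Q$ and the stated $u_j$. An input has only one monomial. For a critical multiplier, each variable of $Q$ is mentioned by one of its two inputs. That input is not complete, so Lemma 3 fixes the state of the variable.

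Finally, if $\gamma(Q)>0$, then every $v\in Q$ lies in some $S_j$. A complete input would come from a table containing $Q\cup\{u_j\}$, although $Q$ is a maximal clique. □

Let $C_z$ be the set of critical wires that instantiate $Q$ as $z$. The $k^w$ sets $C_z$ are disjoint.

**Theorem 2** *Suppose that the moral graph is chordal and $l\le k$. Every sound schedule that finds the $l$ MPEs has size at least $2^{-w}l^\gamma k^w$. If $\gamma>0$, it has at least that many multipliers.*

Proof: Choose $Q$ with $\gamma(Q)=\gamma$, and optimal weights $\mu$. We may assume that at most $w$ weights are nonzero: take a basic solution of the linear program if $\gamma>0$, and $\mu=0$ otherwise. Put $r_j=\lfloor l^{\mu_j}\rfloor\le k$ and $R=\prod_j r_j\le l$.

Fix $z$. Let $X$ be a set of $R$ explanations in which $Q$ is instantiated as $z$, each $u_j$ ranges independently over $r_j$ states, and all other variables are constant. Choose tables whose rows do not depend on the parents, so that all nodes are independent. Make each unobserved variable nearly uniform on the states used in $X$, with very small probability elsewhere. After a small perturbation the values $p(x)$ are positive and distinct, and $X$ consists of the $R$ MPEs.

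Each $x\in X$ is carried by an output, whose trace contains a wire $g\in C_z$. Suppose $g$ is complete for $v$. On these tables $g$ carries a single monomial, which fixes $u_j$ whenever $v\in S_j$. So $g$ lies in the traces of at most $R/\prod_{j:\,v\in S_j}r_j$ members of $X$. It follows that

$$|C_z|\ \ge\ \min_{v\in Q}\prod_{j:\,v\in S_j}r_j\ \ge\ 2^{-w}l^\gamma .$$

Summing over $z$ gives the bound. The last statement follows from Lemma 4. □

For $l\le k$ the first term of Theorem 1 dominates, so the two theorems give the table in the introduction. The proof of Theorem 2 needs only $l^{\mu_j}\le k$. For chains, and for the example with $\gamma=1-1/w$, the bounds therefore match throughout the range $l\le k^w$.

The proof also shows that several factorings are needed when $\gamma>0$ and $l\le k$. If all traces follow one factoring, the critical wire can always be taken at the same node of that factoring. Then $v$ is known in advance. Putting all the weight on one separator containing $v$ forces $lk^w$ multipliers.

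## 5 Schedules that keep only the larger value

The first-MPE algorithm of [1] discards the smaller value of every comparison, as does Pearl's message passing. Call such a schedule *max-only*. We allow it any number of outputs, and say that it *covers the $l$ MPEs* if each of them is always carried by some output. This is the sense in which max-marginals yield the first few explanations.

The relevant quantity is now an integral covering number. Let $\rho$ be the least number of separators at one full cluster whose union is that cluster. Put $\rho=\infty$ if no full cluster is covered by its separators. Always $\rho\ge2$.

**Theorem 3** *Fix $l$ and a structure with a chordal moral graph, and let $k$ grow. The least size of a sound max-only schedule that covers the $l$ MPEs is $\Theta(k^w)$ if $l<2^\rho$, and $\Theta(k^w\log k)$ if $l\ge2^\rho$.*

Proof: *Lower bounds.* Every explanation is the MPE for some tables. So every $C_z$ is nonempty, and the size is at least $k^w$.

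Now let $l\ge2^\rho$, and let $S_1,\dots,S_\rho$ cover the full cluster $Q$. Suppose that $|C_z|<\log_2k$ for some $z$. Fix all variables except $u_1,\dots,u_\rho$, with $Q$ at $z$. By Lemma 4, each $g\in C_z$ mentions one of these $u_j$. Let $j(g)$ be the largest such index.

Choose states $s_j\ne s'_j$ of $u_j$ for $j=1,\dots,\rho$ in turn. Set the earlier variables to $s_1,\dots,s_{j-1}$. For a wire with $j(g)=j$, each state of $u_j$ now determines a monomial on $A(g)$, which may or may not belong to the set of $g$. There are fewer than $k$ possible patterns of answers over these wires. Choose $s_j$ and $s'_j$ with the same pattern.

Make the nodes independent as in Theorem 2. Give $u_j$ the two likely states $s_j$ and $s'_j$, the latter being more probable, and give each other variable only its fixed state as a likely state. The explanation $x$ that uses all the $s_j$ has rank $2^\rho\le l$. So some $g\in C_z$ carries its monomial on $A(g)$.

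The set of $g$ also contains the monomial with $s'_{j(g)}$ in place of $s_{j(g)}$. By Lemma 3, all tables mentioning $u_{j(g)}$ then lie in $A(g)$, so this second monomial has a larger value. But a wire of a max-only schedule carries the largest of its monomials. This contradiction proves $|C_z|\ge\log_2k$ for all $z$.

*Upper bound for every $l$.* We use color coding [11]. Name the states of each variable $1,\dots,k$. The $l$ MPEs use at most $nl$ names. A random coloring of the names with $K$ colors fails to be injective on a given set of $nl$ names with probability at most $(nl)^2/K$. Hence, if

$$k^{nl}\big((nl)^2/K\big)^N<1,\tag{3}$$

there are $N$ colorings such that each such set is colored injectively by one of them.

Take $K=2(nl)^2$ and $N=O(\log k)$. For each coloring and each assignment of colors to the variables, run the first-MPE algorithm with every variable restricted to its color. Under a suitable coloring the $l$ MPEs have different color assignments, so each is the best explanation in its own run. The total size is $O(k^w\log k)$.

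*Upper bound for $l<2^\rho$.* Take $K=\lceil k^{1/n}\rceil$. For large $k$, condition (3) holds with $N=O(1)$.

Compute the ordinary max-product messages in both directions. For each full cluster $Q$ and each $v\in Q$, multiply $\psi_Q$ by the incoming messages whose separators contain $v$. For each coloring, maximize this table over each color class of $v$ separately. These *prepared tables* cost $O(k^w)$ in all.

Let $x$ be one of the $l$ MPEs, and take a coloring that is injective on their states. At a full cluster $Q$, fewer than $\rho$ of the adjacent branches have $r_B(x)>1$, by Lemma 1. So some $v_Q\in Q$ lies only in separators of branches in which $x$ has rank 1.

Root the tree. Let $Q^*$ be a lowest full cluster whose $v_Q$ lies in its parent separator, or the root if there is no such cluster. Make one recursive pass from $Q^*$, restricting each variable of a visited cluster to its color in $x$:

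- At a full cluster, start from the prepared table for $v_Q$ and its color. Visit only those children whose messages are not already included, and multiply in their results.
- At any other cluster, multiply $\psi_Q$ by the results of all children.

Below $Q^*$, maximize over the remaining variables outside the parent separator. At $Q^*$, maximize over all remaining variables. If $Q^*$ is not the root, its prepared table already includes the parent's side.

The pass returns the best explanation $y$ that has the colors of $x$ on the visited clusters. Since $p(y)\ge p(x)$, it is one of the $l$ MPEs, and so it agrees with $x$ on those clusters. The unvisited branches are ones in which $x$ has rank 1. Hence $y=x$.

Each pass costs $O(k^{w-1})$. It is determined by the coloring, the color assignment and the choice of the $v_Q$, for which there are $O(K^n)=O(k)$ possibilities. The schedule includes all these passes and has size $O(k^w)$. □

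Thus three explanations are always available at constant overhead. On a chain of at least four unobserved nodes, and on the example of [1], the fourth requires a factor of order $\log k$ in every sound max-only schedule. A singly connected network allows at least $2^w-1$ explanations at constant overhead.

## 6 Related work

The closest algorithms are the list-passing methods of Seroussi and Golmard [6], Flerova, Rollon and Dechter [7], and Seshadri and Sundberg [8]. Step 1 of our algorithm is their method applied to shorter lists. The dominance argument in Lemma 1 is standard in the search for several best solutions, and underlies the generation of ranking pairs in [1]. That max-propagation gives three explanations, but in general not four, is Nilsson's observation (see [3]). Theorem 3 finds the corresponding limit for all sound max-only schedules on each chordal structure.

Using different elimination orders for different classes of solutions goes back to cycle detection [12] and submodular width [13]. Fractional covers are familiar from bounds on the size of joins [14]. In [12, 13] the classes are formed by inspecting the data. Here they are sets of list positions and can be fixed in advance.

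Lemma 3 and the counting of gates through traces follow Jerrum and Snir [15]. Komarath, Pandey and Rahul [16] use this method to characterize the monotone complexity of homomorphism polynomials by treewidth, which accounts for the factor $k^w$. We know of no earlier result, upper or lower, that gives the sublinear dependence on $l$.

## 7 Conclusion

The symbolic and numerical stages can be kept separate for all $l$ explanations. For bounded dimensionality and $l\le k$, this costs a factor of about $l^\gamma$ with $\gamma<1$. On chordal structures, fractional covers of the largest clusters by their separators give the optimal exponent for sound schedules. Integral covers give the exact point at which discarding the smaller values ceases to allow constant overhead.

Three questions remain. For a particular non-chordal structure, combining several cluster trees may give a smaller exponent than any one of them. The optimal size for $l>k$ is determined here only in the cases noted after Theorem 2. Finally, our lower bounds assume soundness, and we do not know whether a schedule can gain by forming inconsistent products and later discarding them.
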